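\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ru}{\mathcal{R}_u}
\newcommand{\Rv}{\mathcal{R}_v}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sech}{sech}

\title{Sharp Error Bounds for Jin--Xin Relaxation PINNs\\ beyond Shock Formation}
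\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A physics-informed neural network (PINN) for a scalar conservation law can be trained on the Jin--Xin relaxation system while the relaxation parameter $\eps$ is lowered to zero. Lorin, Tang, Yang, and Zhu obtained the $L^2$ rate $\mathcal O(\eps^{1/4})$ for this method as long as the solution stays smooth. We prove error bounds for all initial data of bounded variation and on every finite time interval, with no a priori bound on the derivatives of the network. Under the sub-characteristic condition, a network with loss $\Ls\le\eps$ has $L^\infty_tL^2_x$ error $\mathcal O\bigl((\Ls/\eps)^{1/3}+(\eps|\ln\eps|)^{1/2}\bigr)$ if the flux is uniformly convex, and $\mathcal O\bigl((\Ls/\eps)^{1/3}+\eps^{1/4}\bigr)$ for a general flux. Explicit examples show that all exponents and the logarithm are optimal. In particular, a stage tolerance $o(\eps)$ guarantees convergence to the entropy solution, and a tolerance proportional to $\eps$ does not.
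\end{abstract}

%======================================================================
\section{Introduction}\label{sec:intro}
Let $u^0$ be the entropy solution of the scalar conservation law
\begin{equation}\label{eq:cl}
  \partial_tu+\partial_xf(u)=0,\qquad u(0,x)=u_0(x),\quad x\in\R .
\end{equation}
In general $u^0$ contains shocks, and the strong residual on which a PINN \cite{Raissi} is trained has no meaning there. The Jin--Xin relaxation gradual convergence method (JXRGCM) of Lorin, Tang, Yang, and Zhu \cite{LTYZ} trains a network $(u_\theta,v_\theta)$ on the relaxation system of \cite{JinXin} instead, for a decreasing sequence of relaxation parameters $\eps$. Their main result \cite[Theorem~3.10]{LTYZ} is
\begin{equation}\label{eq:old}
  \|u_\theta-u^0\|_{L^2([0,T]\times\R)}\le C_1\E_G+C_2\,\eps^{1/4},
\end{equation}
where $\E_G$ is a generalization error. The uniformity of $C_1$ in $\eps$ rests on a uniform Lipschitz bound for the relaxed solutions, which excludes shocks. Moreover, $\E_G$ contains the relaxation residual of the training loss $\Ls$ divided by $\eps$. To deduce convergence from \eqref{eq:old} and the size of the loss, one therefore needs $\Ls=o(\eps^2)$.

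\paragraph{Related work.}
Earlier estimates are of three kinds. The first concerns \emph{exact solutions of relaxation systems}. Natalini \cite{Natalini} proved convergence to the entropy solution. For $BV$ data the $L^1$ rate is $\eps^{1/2}$ (see \cite{KT,LW}), which gives $\eps^{1/4}$ in $L^2$. For convex fluxes and one-sided Lipschitz data there are estimates in $W^{-1,1}$ and its interpolation spaces for related systems and schemes \cite{KurganovTadmor,LWW}. For convex fluxes and piecewise smooth solutions with finitely many discontinuities, Teng \cite{Teng} obtained the $L^1$ rate $\eps|\ln\eps|$, and Tadmor and Tang \cite{TadmorTang} proved pointwise bounds. Smooth limits are treated by relative entropy \cite{Tzavaras,Mahmoud}.

The second kind concerns \emph{viscous approximations}. For Hamilton--Jacobi equations the uniform rate is $\eps^{1/2}$ in general \cite{CL} and $\eps|\ln\eps|$ in the uniformly convex case \cite{CD,CG}. Bellettini, Bertini, Mariani, and Novaga \cite{BBMN} identified $\eps^{-1}$ times the squared $L^2$ norm of a flux perturbation as the cost of producing non-entropic shocks. The same scaling appears below.

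The third kind concerns \emph{neural networks}. Error bounds in $L^1$ are known for losses that contain an entropy residual \cite{wPINN,Oubarka}, and Cao, Li, and Li \cite{CLL} derived rates for such a loss and piecewise smooth solutions. The loss of JXRGCM has no entropy term. Other relaxation PINNs are studied numerically in \cite{ZhouMa,UrbanPons}.

\medskip
In this paper we determine the worst-case error of JXRGCM in terms of its loss, with arbitrary shocks allowed. For $u_0\in BV$ and $\Ls\le\eps$ we prove, on any bounded domain of determinacy,
\begin{equation}\label{eq:new}
  \sup_{0\le t\le T}\|u_\theta(t)-u^0(t)\|_{L^2}
  \le C\Bigl(\frac{\Ls}{\eps}\Bigr)^{1/3}
  +C\begin{cases}\eps^{1/4}&\text{for general }f,\\
  (\eps|\ln\eps|)^{1/2}&\text{for uniformly convex }f\end{cases}
\end{equation}
(Theorem~\ref{thm:main} and Corollary~\ref{cor:loss}). No term can be improved (Theorem~\ref{thm:sharp}). To our knowledge, the convex rate for general $BV$ data is new even for exact solutions of the relaxation system. In the smooth regime, a relative entropy argument also replaces $\eps^{1/4}$ by $\eps^{1/2}$ in \eqref{eq:old}.

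The proof compares the network directly with $u^0$. It starts from the observation that the Kru\v zkov-type entropy inequalities of the Jin--Xin system survive multiplication by weights that depend exponentially, at scale $\eps$, on the primitive of $u_\theta$ (Lemma~\ref{lem:entropy}). One choice of weight bounds the error of the primitive in the maximum norm (Proposition~\ref{prop:primitive}). A second choice turns that bound into an $L^2$ bound, although the total variation of the network is not controlled (Lemma~\ref{lem:sturm}).

Section~\ref{sec:method} fixes the setting, Section~\ref{sec:theory} proves the upper bounds, Section~\ref{sec:examples} proves the lower bounds, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:comparison} proves the comparison principles used in the examples.

%======================================================================
\section{The Jin--Xin relaxation gradual convergence method}\label{sec:method}

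\subsection{Relaxation formulation}
The Jin--Xin system with speed $a>0$ and equilibrium data is
\begin{equation}\label{eq:jx}
  \partial_tu+\partial_xv=0,\qquad
  \eps(\partial_tv+a^2\partial_xu)=f(u)-v,\qquad
  (u,v)|_{t=0}=(u_0,f(u_0)).
\end{equation}
Throughout, $0<\eps\le1/2$ and the following assumption holds.

\begin{assumption}\label{ass}
The flux $f\in C^2(\R)$ has bounded second derivative and satisfies the sub-characteristic condition $|f'|\le b<a$. The datum satisfies $|u_0|\le m$ and $\TV(u_0)<\infty$.
\end{assumption}

It suffices that $|f'|<a$ on a compact interval containing $[-m,m]$ and the range of $u_\theta$. Indeed, $f$ can be modified outside that interval without changing $u^0$ or the loss.

We use the following classical facts \cite{Kruzkov,KR,Evans}. The entropy solution satisfies $|u^0|\le m$ and $\TV(u^0(t))\le\TV(u_0)$. The viscosity solution $U^0$ of
\[
  \partial_tU^0+f(\partial_xU^0)=0,\qquad U^0(0,x)=\int_0^xu_0(y)\dd y,
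\]
is Lipschitz, and $\partial_xU^0=u^0$. If $f''\ge\kappa>0$ on $[-m,m]$, the Hopf--Lax formula holds:
\begin{equation}\label{eq:hl}
  U^0(t,x)=\min_{y\in\R}\bigl[U^0(0,y)+\Gamma(t,x-y)\bigr],\qquad
  \Gamma(s,x)=\max_{|\xi|\le m}\bigl(\xi x-sf(\xi)\bigr).
\end{equation}
The restriction $|\xi|\le m$ does not change the usual formula. Since $U^0(0,\cdot)$ is $m$-Lipschitz, both minima are attained at points with $(x-y)/t\in f'([-m,m])$, where the two kernels agree.

\subsection{PINN approximation and residuals}
Fix $X,T>0$. We work on the domain of determinacy
\[
  \Omega=\{(t,x):0\le t\le T,\ x\in\Omega_t\},\qquad
  \Omega_t=\{x:|x|\le X+a(T-t)\},
\]
so no boundary data are needed. The only property of the network used in the upper bounds is $(u_\theta,v_\theta)\in C^1(\Omega)^2$. Its residuals, as in \cite[(2.6)]{LTYZ}, are
\[
  \Ru=\partial_tu_\theta+\partial_xv_\theta,\qquad
  \Rv=\eps(\partial_tv_\theta+a^2\partial_xu_\theta)-(f(u_\theta)-v_\theta).
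\]
We write the loss, with unit weights and exact integration, as $\Ls=\E_0^2+\eps\mu$, where
\begin{equation}\label{eq:loss}
\begin{aligned}
  \E_0^2&=\|\Ru\|_{L^2(\Omega)}^2+\|u_\theta(0)-u_0\|_{L^2(\Omega_0)}^2
   +\|v_\theta(0)-f(u_0)\|_{L^2(\Omega_0)}^2,\\
  \mu&=\eps^{-1}\|\Rv\|_{L^2(\Omega)}^2 .
\end{aligned}
\end{equation}
The generalization error in \eqref{eq:old} satisfies $\E_G^2\ge\E_0^2+\mu/\eps$. We measure the total error by
\[
  \E^2=\sup_{0\le t\le T}\int_{\Omega_t}\bigl(|u_\theta-u^0|^2+|v_\theta-f(u^0)|^2\bigr)\dd x .
\]

\subsection{Gradual convergence in $\eps$}
Each stage of JXRGCM starts from the parameters of the preceding stage and aims to bring $\Ls$ below a tolerance $L_{\min}(\eps)$. Then $\eps$ is reduced. In \cite[Algorithm~1]{LTYZ} the tolerance is proportional to $\eps$. Our estimates apply to the output of any stage with $\eps>0$, however it was trained.

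%======================================================================
\section{Theoretical analysis}\label{sec:theory}
We write $(u,v)=(u_\theta,v_\theta)$ and assume $\E_0\le1$ and $\mu\le1$. Constants $C$ depend only on $f$, $a$, $m$, $X$, $T$, and an upper bound for $\TV(u_0)$. The notation $P\asymp Q$ means $C^{-1}Q\le P\le CQ$. The lateral sides of $\Omega$ move inward with speed $a$, so any Lipschitz pair $(e,j)$ with $|j|\le ae$ satisfies
\begin{equation}\label{eq:outflow}
  \frac{\mathrm d}{\mathrm dt}\int_{\Omega_t}e\dd x\le\int_{\Omega_t}(\partial_te+\partial_xj)\dd x
  \quad\text{for a.e. }t .
\end{equation}

\subsection{Entropy structure of the relaxation system}
We use the diagonal variables and the entropies of the $L^1$ theory of \eqref{eq:jx} \cite{Natalini,KT}. Set
\[
  M_\pm(\xi)=\tfrac12\bigl(\xi\pm f(\xi)/a\bigr),\quad
  p_\pm=\tfrac12(u\pm v/a),\quad k_\pm=M_\pm^{-1}(p_\pm),\quad D=v-f(u).
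\]
The maps $M_\pm$ are increasing and bi-Lipschitz, and
\begin{equation}\label{eq:diag}
  (\partial_t\pm a\partial_x)p_\pm=\frac{\Ru}2\pm\frac{\Rv-D}{2a\eps}.
\end{equation}
For $\xi\in\R$ let
\[
  g_\pm=p_\pm-M_\pm(\xi),\qquad \eta_\xi=|g_+|+|g_-|,\qquad
  q_\xi=a(|g_+|-|g_-|),\qquad \chi_\xi=\mathbf 1_{\{g_+g_-<0\}} .
\]
Thus $\chi_\xi=1$ exactly when $\xi$ lies strictly between $k_-$ and $k_+$. Since $g_++g_-=u-\xi$ and $a(g_+-g_-)=v-f(\xi)$,
\begin{equation}\label{eq:D}
  D=(a-c)g_+-(a+c)g_-,\qquad\text{where } f(u)-f(\xi)=c(u-\xi),\ |c|\le b .
\end{equation}
Taking $\xi=k_-$ shows that $D$ has the sign of $k_+-k_-$ and that $|D|\asymp|k_+-k_-|=\int\chi_\xi\dd\xi$. Consequently
\begin{equation}\label{eq:young}
  |k_+-k_-|\,\bigl(s-\tfrac12|D|\bigr)_+\le Cs^2\qquad(s\ge0).
\end{equation}
The entropy relative to a state $w\in[-m,m]$ is
\begin{equation}\label{eq:H}
  \cH_w=\int_\R\bigl[\eta_\xi-\sgn(w-\xi)(u-\xi)\bigr]\dd\xi
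  =\sum_\pm2\int_w^{k_\pm}\bigl(p_\pm-M_\pm(\xi)\bigr)\dd\xi .
\end{equation}
The first integrand is nonnegative, and the second expression gives $\cH_w\asymp|u-w|^2+|v-f(w)|^2$. Let $\cT$ be the contribution of $|\xi|>m$ to the first integral. It does not depend on $w$.

\begin{lemma}[Large states]\label{lem:large}
There is a constant $D_0$, independent of $\eps$ and of the network, such that
\[
  \sup_t\int_{\Omega_t}\cT\dd x+\frac1\eps\iint_{\Omega\cap\{|D|>D_0\}}D^2\dd x\dd t\le C(\E_0^2+\mu).
\]
\end{lemma}

\begin{proof}
Let $\phi(k)=\sgn(k)(|k|-m)_+$. Then $\cT=\cT_++\cT_-$, where $\cT_\pm$ is a function of $p_\pm$ with derivative $2\phi(k_\pm)$, and $\cT_\pm\asymp\phi(k_\pm)^2$. The number $\Delta=|\phi(k_+)-\phi(k_-)|$ lies between $|k_+-k_-|-2m$ and $|k_+-k_-|$. By \eqref{eq:diag} and \eqref{eq:young},
\begin{align*}
  \partial_t\cT+a\partial_x(\cT_+-\cT_-)
  &\le(\phi(k_+)+\phi(k_-))\Ru+\frac{\Delta(|\Rv|-|D|)}{a\eps}\\
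  &\le C\cT+\Ru^2+\frac{C\Rv^2}\eps-\frac{\Delta|D|}{2a\eps}.
\end{align*}
If $D_0$ is large, then $\Delta\ge|D|/C$ wherever $|D|>D_0$. At $t=0$ we have $\int\cT\le\int\cH_{u_0}\le C\E_0^2$. Now apply \eqref{eq:outflow} and Gr\"onwall's inequality.
\end{proof}

\begin{lemma}[Strengthened entropy inequality]\label{lem:entropy}
Let $N_\xi=(u-\xi)q_\xi-(v-f(\xi))\eta_\xi$. There are a constant $A\ge1$, independent of $\eps$ and of the network, and a bounded function $\beta\ge|\Ru|$ with $\|\beta\|_{L^1(\Omega)}\le C(\E_0+\mu)$, such that, with $\ell=A\eps$ and for every $\xi$,
\begin{equation}\label{eq:entropy}
  \partial_t\eta_\xi+\partial_xq_\xi+\frac{|N_\xi|}\ell
  \le\beta+\frac{\chi_\xi}{a\eps}\Bigl(|\Rv|-\frac{|D|}2\Bigr)\quad\text{a.e. in }\Omega .
\end{equation}
\end{lemma}

\begin{proof}
Where $\chi_\xi=1$, \eqref{eq:D} gives $\sgn D=\sgn g_+$ and $\eta_\xi\le|D|/(a-b)$. Multiply \eqref{eq:diag} by $\sgn g_\pm$ and add. Since $\nabla g_\pm=0$ a.e.\ on $\{g_\pm=0\}$, the two signs may be taken equal wherever $\chi_\xi=0$. Hence
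\[
  \partial_t\eta_\xi+\partial_xq_\xi\le|\Ru|+\frac{\chi_\xi}{a\eps}(|\Rv|-|D|).
\]
Next, $N_\xi=2a(g_-|g_+|-g_+|g_-|)$, so that
\[
  |N_\xi|=4a|g_+g_-|\chi_\xi\le\frac{aD^2}{(a-b)^2}\chi_\xi .
\]
Take $A\ge2a^2D_0/(a-b)^2$. Then $|N_\xi|/\ell\le\chi_\xi|D|/(2a\eps)$ where $|D|\le D_0$. Thus \eqref{eq:entropy} holds with
\[
  \beta=|\Ru|+\frac{aD^2}{(a-b)^2\ell}\mathbf 1_{\{|D|>D_0\}},
\]
whose integral is bounded by Lemma~\ref{lem:large}.
\end{proof}

\subsection{From the loss to the error of the primitive}
Define
\[
  U(t,x)=\int_0^xu(t,y)\dd y-\int_0^tv(s,0)\dd s,\qquad n(t)=\|\beta(t)\|_{L^1(\Omega_t)} .
\]
Then $U\in C^1(\Omega)$, $|U-U^0|\le C\E_0$ at $t=0$, and
\begin{equation}\label{eq:U}
  U_x=u,\qquad U_t=-v+\rho,\qquad \rho=\int_0^x\Ru\dd y,\qquad|\rho|\le n(t).
\end{equation}
The next lemma replaces the maximum principle when the residual is small only in $L^2$. As in the Alexandrov--Bakelman--Pucci method, it gains from averaging over a range of slopes.

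\begin{lemma}[Weighted estimate]\label{lem:weighted}
Let $0<\tau\le T$. Let $\Phi$ and $\zeta=\Phi_x$ be Lipschitz on $\Omega\cap\{t\le\tau\}$, and let $\delta\in C^1([0,\tau])$ be positive, with
\begin{equation}\label{eq:scale}
  \eps\bigl(1+|\zeta_x|+|\dot\delta|/\delta\bigr)\le B\delta^2 .
\end{equation}
Write $\langle\cdot\rangle$ for the average over $\xi\in[\zeta-\delta,\zeta+\delta]$, and set
\[
  \bar\eta=\langle\eta_\xi\rangle,\quad\bar\eta'=\langle\partial_\xi\eta_\xi\rangle,\quad
  \omega=e^{(U-\Phi)/\ell},\quad J(t)=\int_{\Omega_t}\omega\bar\eta\dd x,\quad F=\Phi_t+f(\zeta).
\]
Then $\bar\eta\ge\delta/2$ and $|\bar\eta'|\le1$. With constants that also depend on $B$,
\begin{gather}
  \max_{\Omega_t}\omega\le CJ(t)/\ell,\label{eq:sup}\\
  \ell\dot J\le C\Theta J+\int_{\Omega_t}\omega\bigl[-F\bar\eta+\ell(\zeta_t+f'(\zeta)\zeta_x)\bar\eta'\bigr]\dd x
  \quad\text{for a.e. }t,\label{eq:J}
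\end{gather}
where $\Theta(t)=\delta^2+n(t)+\|\Rv(t)\|_{L^2(\Omega_t)}^2/(\eps\delta)$.
\end{lemma}

\begin{proof}
From $\eta_\xi\ge|u-\xi|$ we get $\bar\eta\ge\max\{|u-\zeta|,\delta/2\}$. From $M_+'+M_-'=1$ we get $|\partial_\xi\eta_\xi|\le1$. Therefore
\[
  \max_{\Omega_t}\omega\le\frac1{2X}\int_{\Omega_t}\omega\dd x+\frac1\ell\int_{\Omega_t}\omega|u-\zeta|\dd x
  \le\Bigl(\frac1{X\delta}+\frac1\ell\Bigr)J .
\]
This gives \eqref{eq:sup}, since $\delta\ge\eps/\sqrt B$.

Put $\bar q=\langle q_\xi\rangle$, $\bar\chi=\langle\chi_\xi\rangle$, and $G=q_\xi-f'(\zeta)\eta_\xi$. When $g_+g_->0$ we have $\partial_\xi q_\xi=f'(\xi)\partial_\xi\eta_\xi$. Hence $\langle|\partial_\xi G|\rangle\le C(\delta+\bar\chi)$. The averages $\bar\eta$ and $\bar q$ are $C^1$ functions of $(p_+,p_-,\zeta,\delta)$, and the chain rule gives
\[
  \partial_t\bar\eta+\partial_x\bar q
  =\langle\partial_t\eta_\xi+\partial_xq_\xi\rangle+(\zeta_t+f'(\zeta)\zeta_x)\bar\eta'
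  +\zeta_x\langle\partial_\xi G\rangle+\frac{\dot\delta}\delta\langle(\xi-\zeta)\partial_\xi\eta_\xi\rangle .
\]
By \eqref{eq:scale}, the last two terms are at most $C\delta^2(\delta+\bar\chi)/\eps$. By \eqref{eq:U},
\begin{align*}
  \frac\ell\omega(\omega_t\bar\eta+\omega_x\bar q)
  &=(\rho-v-\Phi_t)\bar\eta+(u-\zeta)\bar q\\
  &=\langle N_\xi\rangle+(\rho-F)\bar\eta+\langle(\xi-\zeta)G\rangle
   -\bigl\langle\bigl(f(\xi)-f(\zeta)-f'(\zeta)(\xi-\zeta)\bigr)\eta_\xi\bigr\rangle .
\end{align*}
The last term is at most $C\delta^2\bar\eta$ in absolute value. Integration by parts in $\xi$ gives
\[
  \langle(\xi-\zeta)G\rangle=\tfrac12\bigl\langle(\delta^2-(\xi-\zeta)^2)\partial_\xi G\bigr\rangle\le C\delta^2(\delta+\bar\chi).
\]
We combine these relations with \eqref{eq:entropy} and $\delta\le2\bar\eta$:
\begin{align*}
  \frac{\partial_t(\omega\bar\eta)+\partial_x(\omega\bar q)}\omega
  \le{}&\beta+\frac{\bar\chi}{a\eps}\Bigl(|\Rv|+C\delta^2-\frac{|D|}2\Bigr)\\
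  &+\frac{C\delta^2+n-F}\ell\,\bar\eta+(\zeta_t+f'(\zeta)\zeta_x)\bar\eta' .
\end{align*}
Since $\bar\chi\le|k_+-k_-|/(2\delta)$, inequality \eqref{eq:young} bounds the second term by
\[
  \frac{C(\Rv^2+\delta^4)}{\eps\delta}\le\frac{C\Rv^2}{\eps\delta}+\frac{C\delta^2\bar\eta}\ell .
\]
Multiply by $\ell\omega$ and use \eqref{eq:outflow}. Estimating $\omega$ by \eqref{eq:sup} in the terms that contain $\beta$ and $\Rv^2$ gives \eqref{eq:J}.
\end{proof}

\begin{proposition}[Error of the primitive]\label{prop:primitive}
The quantity $\Lambda=\|U-U^0\|_{L^\infty(\Omega)}$ satisfies
\[
  \Lambda\le C\bigl(\E_0+\mu^{2/3}+\eps^{1/2}\bigr).
\]
If $f''\ge\kappa>0$ on $[-m,m]$, then $\eps^{1/2}$ can be replaced by $\eps|\ln\eps|$.
\end{proposition}

\begin{proof}
The reflection $(u,v,u_0,f)\mapsto(-u,-v,-u_0,-f(-\,\cdot))$ preserves Assumption~\ref{ass}, $\E_0$, and $\mu$, and it changes the signs of $U$ and $U^0$. We use it to pass from upper to lower bounds.

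\emph{Convex flux.} For $s>0$ the function $\Gamma$ in \eqref{eq:hl} has a locally Lipschitz gradient, and
\[
  \Gamma_s+f(\Gamma_x)=0,\qquad|\Gamma_x|\le m,\qquad0\le\Gamma_{xx}\le\frac1{\kappa s}.
\]
Also $\Gamma(0,x)=m|x|$. Fix $(\tau,x_*)\in\Omega$ with $\tau>0$, let $y_*$ be a corresponding minimizer in \eqref{eq:hl}, and set
\begin{align*}
  \Phi^+(t,x)&=U^0(0,y_*)+\Gamma(t+\eps,x-y_*),\\
  \Phi^-(t,x)&=U^0(\tau,x_*)-\Gamma(\tau-t+\eps,x_*-x).
\end{align*}
By \eqref{eq:hl} and the bounds $|u_0|\le m$ and $|\Gamma_s|\le C$,
\begin{equation}\label{eq:barriers}
  \pm(\Phi^\pm-U^0)(0,\cdot)\ge-C\eps,\qquad|(\Phi^\pm-U^0)(\tau,x_*)|\le C\eps .
\end{equation}
Both functions have $F=0$, hence also $\zeta_t+f'(\zeta)\zeta_x=0$ a.e. Let $s(t)=t+\eps$ for $\Phi^+$ and $s(t)=\tau-t+\eps$ for $\Phi^-$, and choose
\[
  \delta(t)^2=\mu^{2/3}+\eps/s(t).
\]
Then $|\zeta_x|\le1/(\kappa s)$ and $|\dot\delta|/\delta\le1/(2s)$, so \eqref{eq:scale} holds with $B=T+2+1/\kappa$. Since $\delta\ge\mu^{1/3}$,
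\[
  \int_0^\tau\Theta\dd t\le C\bigl(\E_0+\mu^{2/3}+\eps|\ln\eps|\bigr).
\]
Take $\Phi=\Phi^+$. At $t=0$ we have $\int_{\Omega_0}\bar\eta\dd x\le C$, so \eqref{eq:barriers} gives $\ell\ln J(0)\le C(\E_0+\eps)$. By \eqref{eq:sup} and \eqref{eq:J},
\[
  (U-\Phi^+)(\tau,x_*)\le\ell\ln\frac{CJ(\tau)}\ell
  \le C\eps|\ln\eps|+\ell\ln J(0)+C\int_0^\tau\Theta\dd t .
\]
With \eqref{eq:barriers}, this is the upper bound for $U-U^0$. Lemma~\ref{lem:weighted} does not use convexity, so the same argument applies to the reflected problem with $\Phi=-\Phi^-$. This gives the lower bound.

\emph{General flux.} We use an integral form of the doubling of variables of \cite{CL}, together with inf-convolution \cite{LL}. Let $K=\eps^{-1/2}$, $\delta^2=\mu^{2/3}+\eps^{1/2}$, and
\[
  \Psi(t,y)=\min_{h\in\R}\bigl[U^0(t,y+h)+\tfrac K2h^2\bigr].
\]
This function is Lipschitz, $U^0-m^2/(2K)\le\Psi\le U^0$, and $\Psi_{yy}\le K$ in distributions. If $\Psi$ is differentiable at $(t,y)$ with $t>0$ and $h$ is a minimizer, then $\nabla\Psi(t,y)$ belongs to the subdifferential of $U^0$ at $(t,y+h)$. Since $U^0$ is a viscosity supersolution, $\Psi_t+f(\Psi_y)\ge0$ a.e.

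For each $y\in\R$ apply Lemma~\ref{lem:weighted}, with $\tau=T$ and $B=2$, to
\[
  \Phi^y(t,x)=\Psi(t,y)+\tfrac K2(x-y)^2,\qquad\zeta=K(x-y).
\]
Let $\cJ(t)$ be the integral of the resulting $J(t)$ over $y\in\R$. The weight $\omega$ has Gaussian decay in $y$, which justifies the integrations below. With $z=\zeta-\Psi_y$ we have
\[
  -F\le f(\Psi_y)-f(\zeta)\le-f'(\zeta)z+Cz^2,\qquad
  \ell\,\partial_y(\omega\bar\eta)=\omega(z\bar\eta-\ell K\bar\eta').
\]
So the integrand in \eqref{eq:J} is at most $-\ell f'(\zeta)\partial_y(\omega\bar\eta)+C\omega z^2\bar\eta$. We integrate both terms in $y$ at fixed $(t,x)$, using $\ell K\le A\delta^2$. For the first,
\[
  -\ell\int f'(\zeta)\partial_y(\omega\bar\eta)\dd y=-\ell K\int f''(\zeta)\omega\bar\eta\dd y\le C\delta^2\int\omega\bar\eta\dd y .
\]
For the second, $z_y\ge-2K$ in distributions, so
\[
  \int\omega z^2\bar\eta\dd y=\ell\int z\,\partial_y(\omega\bar\eta)\dd y+\ell K\int\omega z\bar\eta'\dd y
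  \le2\ell K\int\omega\bar\eta\dd y+\ell K\int\omega|z|\dd y .
\]
Here $\ell K|z|\le2A\delta|z|\bar\eta\le(\frac12z^2+2A^2\delta^2)\bar\eta$. Hence $\int\omega z^2\bar\eta\dd y\le C\delta^2\int\omega\bar\eta\dd y$. We have shown that
\[
  \ell\dot\cJ\le C\Theta\cJ,\qquad\text{with}\quad\int_0^T\Theta\dd t\le C\bigl(\E_0+\mu^{2/3}+\eps^{1/2}\bigr).
\]

At $t=0$ we have $\Phi^y\ge U^0(0,x)+\frac K4(x-y)^2-C/K$ and $\bar\eta\le C(1+|u|+|v|+K|x-y|)$. Thus $\ell\ln\cJ(0)\le C(\E_0+\eps^{1/2})$. Finally, $\Phi^y(t,x)\le U^0(t,x)+K\eps^2$ for $|y-x|\le\eps$. Integrating \eqref{eq:sup} over these $y$ gives
\[
  2\eps\exp\Bigl(\frac{(U-U^0)(t,x)-K\eps^2}\ell\Bigr)\le\frac{C\cJ(t)}\ell .
\]
Taking logarithms proves the upper bound, since $\eps|\ln\eps|\le C\eps^{1/2}$. The lower bound follows by reflection.
\end{proof}

\subsection{From the primitive to the total error}
If $\TV(u(t))$ were bounded, one integration by parts would give $\|u-u^0\|_{L^2}^2\le C\Lambda$. The loss provides no such bound. We use instead an approximate version of the Sturm principle that sign changes cannot be created; see \cite{Matano} for the classical parabolic principle.

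\begin{lemma}\label{lem:sturm}
Let $|\xi|\le m$. Suppose that $\Omega_0$ splits into $\nu$ intervals, on each of which $u_0\ge\xi$ a.e.\ or $u_0\le\xi$ a.e. Then, for $0<\tau\le T$,
\[
  \int_{\Omega_\tau}\bigl(\eta_\xi-|u^0-\xi|\bigr)(\tau,x)\dd x
  \le C\nu(\Lambda+\eps+\E_0+\mu)+I(\xi),
\]
where $I(\xi)=(a\eps)^{-1}\iint_\Omega\chi_\xi\,(|\Rv|-|D|/2)_+\dd x\dd t$.
\end{lemma}

\begin{proof}
Let $V=U-\xi x+f(\xi)t$ and $V^0=U^0-\xi x+f(\xi)t$. For a point $P$ of the trapezoid $Q=\Omega\cap\{t\le\tau\}$, let $d(P)$ be the infimum of the total variation of $V$ along polygonal paths in $Q$ from $P$ to the top side $\{t=\tau\}$. The difference $|d(P)-d(P')|$ is at most the variation of $V$ on the segment $[P,P']$. Hence $d$ is Lipschitz, and at each point of differentiability $|\nabla d\cdot e|\le|\nabla V\cdot e|$ for all $e\in\R^2$. It follows that $\nabla d=\vartheta\nabla V$ a.e., with $|\vartheta|\le1$.

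Consider the weight
\[
  \omega(t,x)=\exp\Bigl(-\frac1\ell\Bigl(d(t,x)-\int_t^\tau n(s)\dd s\Bigr)_+\Bigr).
\]
It satisfies $0<\omega\le1$, with $\omega=1$ on the top side. On $\{\omega=1\}$ its gradient vanishes a.e. On $\{\omega<1\}$, \eqref{eq:U} gives
\[
  \frac\ell\omega(\omega_t\eta_\xi+\omega_xq_\xi)=-\vartheta N_\xi-(\vartheta\rho+n)\eta_\xi\le|N_\xi| .
\]
Now use \eqref{eq:entropy} and \eqref{eq:outflow}. Since $\eta_\xi$ equals $|u_0-\xi|$ at the state $(u_0,f(u_0))$, we obtain
\begin{equation}\label{eq:back}
  \int_{\Omega_\tau}\eta_\xi\dd x\le\int_{\Omega_0}\omega(0,y)|u_0-\xi|\dd y+C(\E_0+\mu)+I(\xi).
\end{equation}

For $s>0$ let $Y_s=\{y\in\Omega_0:d(0,y)<s\}$. We claim that
\begin{equation}\label{eq:claim}
  \int_{Y_s}|u_0-\xi|\dd y\le\int_{\Omega_\tau}|u^0(\tau,x)-\xi|\dd x+2\nu(3s+2\Lambda).
\end{equation}
In each of the $\nu$ intervals that meets $Y_s$, choose two points of $Y_s$. List all chosen points as $y_1\le\dots\le y_{2r}$, with $r\le\nu$. Join $(0,y_j)$ to a point $(\tau,x_j')$ by a path in $Q$ on which $V$ has variation less than $s$, and put $x_j=\max_{i\le j}x_i'$. Then $x_1\le\dots\le x_{2r}$.

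If $x_j\ne x_j'$, then $x_j=x_i'>x_j'$ for some $i<j$. Since $y_i\le y_j$, paths $i$ and $j$ must meet in the planar convex set $Q$, and so $|V(0,y_i)-V(0,y_j)|\le2s$. In every case $|V(\tau,x_j)-V(0,y_j)|\le3s$, and therefore
\[
  |V^0(\tau,x_j)-V^0(0,y_j)|\le3s+2\Lambda .
\]
As $u_0-\xi$ does not change sign on $(y_{2i-1},y_{2i})$,
\begin{align*}
  \sum_{i=1}^r\int_{y_{2i-1}}^{y_{2i}}|u_0-\xi|\dd y
  &=\sum_{i=1}^r|V^0(0,y_{2i})-V^0(0,y_{2i-1})|\\
  &\le\sum_{i=1}^r|V^0(\tau,x_{2i})-V^0(\tau,x_{2i-1})|+2\nu(3s+2\Lambda).
\end{align*}
The last sum is at most $\int_{\Omega_\tau}|u^0-\xi|\dd x$. Taking the supremum over the chosen points proves \eqref{eq:claim}.

Finally, $\omega(0,y)=\int_0^\infty e^{-\sigma}\mathbf 1_{Y_{s(\sigma)}}(y)\dd\sigma$ with $s(\sigma)=\sigma\ell+\int_0^\tau n$. Average \eqref{eq:claim} accordingly, insert the result in \eqref{eq:back}, and use $\int_0^\tau n\le C(\E_0+\mu)$.
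\end{proof}

\subsection{Convergence of the method}

\begin{theorem}[Convergence of JXRGCM beyond shock formation]\label{thm:main}
Let Assumption~\ref{ass} hold and let $0<\eps\le1/2$. Let $(u_\theta,v_\theta)\in C^1(\Omega)^2$ satisfy $\E_0\le1$ and $\mu\le1$.
\begin{enumerate}
\item[(i)] For every flux,
\[
  \E\le C\bigl(\E_0^{1/2}+\mu^{1/3}+\eps^{1/4}\bigr).
\]
\item[(ii)] If $f''\ge\kappa>0$ on $[-m,m]$, then
\[
  \E\le C\bigl(\E_0^{1/2}+\mu^{1/3}+(\eps|\ln\eps|)^{1/2}\bigr).
\]
\item[(iii)] If $u^0$ is Lipschitz on $[0,T]\times\R$, then, with no restriction on $\E_0$ and $\mu$,
\[
  \E\le C'\bigl(\E_0+\mu^{1/2}+\eps^{1/2}\bigr).
\]
\end{enumerate}
The constant $C$ depends only on $f,a,m,X,T$ and a bound for $\TV(u_0)$. The constant $C'$ depends only on $f,a,T$ and $\|\partial_xu^0\|_{L^\infty}$.
\end{theorem}

\begin{proof}
(i) and (ii). The error at $t=0$ is at most $\E_0$. At a time $\tau>0$, the definition \eqref{eq:H} and the identity $\int_{-m}^m\sgn(u^0-\xi)\dd\xi=2u^0$ give
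\[
  \int_{\Omega_\tau}\cH_{u^0}\dd x=\int_{\Omega_\tau}\cT\dd x
  +\int_{-m}^m\int_{\Omega_\tau}\bigl(\eta_\xi-|u^0-\xi|\bigr)\dd x\dd\xi
  -2\int_{\Omega_\tau}u^0\,\partial_x(U-U^0)\dd x .
\]
Lemma~\ref{lem:large} bounds the first term. After integration by parts, the third is at most $2(2m+\TV(u_0))\Lambda$. For the second, the coarea formula shows that Lemma~\ref{lem:sturm} applies for a.e.\ $\xi$ with $\nu(\xi)=1+\TV(\mathbf 1_{\{u_0>\xi\}})$, and that
\[
  \int_{-m}^m\nu(\xi)\dd\xi\le2m+\TV(u_0).
\]
Also $\int I(\xi)\dd\xi\le C\mu$ by \eqref{eq:young}. Altogether
\[
  \E^2\le C(\Lambda+\eps+\E_0+\mu),
\]
and Proposition~\ref{prop:primitive} gives both assertions.

(iii) This is the relative entropy computation of Tzavaras \cite{Tzavaras}, with the residuals kept. Let $\cH_\pm$ be the two summands in \eqref{eq:H} for $w=u^0$. By \eqref{eq:diag} and \eqref{eq:cl},
\begin{align*}
  \sum_\pm(\partial_t\pm a\partial_x)\cH_\pm
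  ={}&(k_++k_--2u^0)\Ru+(k_+-k_-)\frac{\Rv-D}{a\eps}\\
  &-2u^0_x\bigl[D+f(u)-f(u^0)-f'(u^0)(u-u^0)\bigr].
\end{align*}
Since $(k_+-k_-)D\asymp D^2$, Young's inequality bounds the right side by $C'(\cH_{u^0}+\Ru^2+\Rv^2/\eps+\eps)$. Apply \eqref{eq:outflow} and Gr\"onwall's inequality.
\end{proof}

\begin{corollary}[Stage tolerance]\label{cor:loss}
If $\Ls\le\eps$, then \eqref{eq:new} holds, with $\E$ on the left side. In particular, $\E\to0$ along every schedule with $\eps\to0$ and $\Ls=o(\eps)$. The tolerance $\Ls\le\eps^{7/4}$ gives the rate $\eps^{1/4}$. For a uniformly convex flux, $\Ls\le\eps^{5/2}$ gives the rate $(\eps|\ln\eps|)^{1/2}$.
\end{corollary}

\begin{proof}
We have $\mu\le\Ls/\eps\le1$ and $\E_0^{1/2}\le\Ls^{1/4}\le\eps^{1/2}+(\Ls/\eps)^{1/2}$.
\end{proof}

\begin{remark}
Under the uniform Lipschitz hypothesis behind \eqref{eq:old}, $u^0$ is Lipschitz. Letting $X\to\infty$ in (iii) then gives \eqref{eq:old} uniformly in time and with $\eps^{1/2}$ in place of $\eps^{1/4}$.

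Parts (i) and (ii) also hold for the exact solution of \eqref{eq:jx}, with $\E_0=\mu=0$. To see this, apply them to the $C^1$ solutions with mollified data and pass to the limit at fixed $\eps$. This is allowed because \eqref{eq:jx} is semilinear with a Lipschitz source, so its solutions depend continuously on the data in $L^2$.
\end{remark}

%======================================================================
\section{Sharpness examples}\label{sec:examples}
In this section $a=5$, $X=2$, $T=4$, and $m=1$. The Burgers flux is $f(u)=u^2/2$ on $[-3,3]$, extended so that Assumption~\ref{ass} holds. The examples never leave $[-3,3]$.

\begin{theorem}[Optimality]\label{thm:sharp}
There are $c_0,C>0$ and, in each case below, a fixed piecewise constant datum $u_0$ such that for all small $\eps$ there exist $\tanh$ networks with the stated properties.
\begin{enumerate}
\item[(a)] For $f=0$: $\Ls$ is arbitrarily small and $\E\ge c_0\eps^{1/4}$.
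\item[(b)] For the Burgers flux: $\Ls$ is arbitrarily small and $\E\ge c_0(\eps|\ln\eps|)^{1/2}$.
\item[(c)] For the Burgers flux and any $\alpha\in[C\eps^{1/2},1/4]$: $\E_0$ is arbitrarily small, $\mu\le C\alpha^3$, $\E\ge c_0\alpha$, and $\|u_\theta-u^0\|_{L^1(\Omega)}\ge c_0\alpha^2$.
\item[(d)] For the Burgers flux and any $\gamma\in[C\eps|\ln\eps|,1]$: $\mu$ is arbitrarily small, $\E_0\le C\gamma$, and $\E\ge c_0\gamma^{1/2}$.
\end{enumerate}
\end{theorem}

Thus each term in Theorem~\ref{thm:main}(i) and (ii) is optimal. Moreover, given any $L>0$, part (c) with a small fixed $\alpha$ yields networks with $\Ls\le L\eps$ that stay at a positive distance from $u^0$ as $\eps\to0$. Meeting a tolerance proportional to $\eps$ therefore does not imply convergence.

\subsection{Construction of the networks}
Let $\tilde u_0$ be a mollification of a datum bounded by $1$, and let $S(x)$ be smooth with $0\le S\le1/16$. The semilinear problem
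\begin{equation}\label{eq:forced}
  u_t+v_x=0,\qquad\eps(v_t+a^2u_x)=f(u)-v+S,\qquad(u,v)|_{t=0}=(\tilde u_0,f(\tilde u_0))
\end{equation}
has a global $C^1$ solution, with $\Ru=0$ and $\Rv=S$. Networks with $\tanh$ activation are dense in $C^1$ on compact sets \cite{Pinkus}. At fixed $\eps$, the quantities in Theorem~\ref{thm:sharp} are continuous in the $C^1$ norm. It therefore suffices to prove the theorem for solutions of \eqref{eq:forced}.

In (a)--(c) we take $\tilde u_0$ so close to $u_0$ that $\E_0$ is as small as desired and $|U-U^0|\le\eps$ at $t=0$. The primitive $U$ is $C^2$ and solves $\cP[U]=0$, where
\[
  \cP[W]=\eps(W_{tt}-a^2W_{xx})+W_t+f(W_x)+S .
\]
Call $\Psi\in C^2(\Omega)$ \emph{admissible} if $|\Psi_x|\le1$. The following lemma is proved in Appendix~\ref{app:comparison}.

\begin{lemma}\label{lem:comparison}
For the Burgers flux, the solution of \eqref{eq:forced} satisfies $|u|\le2$ in $\Omega$. Suppose also that $|U-U^0|\le\eps$ at $t=0$.
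\begin{enumerate}
\item[(i)] Let $\Psi$ be admissible with $\cP[\Psi]\ge0$. If $\Psi\ge U^0$ and $\Psi_t\ge-1$ at $t=0$, then $U\le\Psi+C\eps$ in $\Omega$.
\item[(ii)] Let $\Psi_1,\Psi_2$ be admissible with $\cP[\Psi_i]\le0$. If $\min\{\Psi_1,\Psi_2\}\le U^0$ and $\partial_t\Psi_i\le1$ at $t=0$, then $U\ge\min\{\Psi_1,\Psi_2\}-C\eps$ in $\Omega$.
\end{enumerate}
\end{lemma}

\subsection{Linear flux: proof of (a)}
This is the familiar diffusive smearing of a contact discontinuity. Take $S=0$ and $u_0=\mathbf 1_{(-1,1)}$, so that $u^0(t)=u_0$. The Fourier transform of $u(t)$ is that of $\tilde u_0$ multiplied by $y(t)$, where
\[
  \eps y''+y'+\eps a^2k^2y=0,\qquad y(0)=1,\quad y'(0)=0 .
\]
Solving this equation shows that $y(1)-e^{-\eps a^2k^2}\to0$ as $\eps\to0$, uniformly for $1\le\sqrt\eps\,k\le2$. Hence $|y(1)|\le1/2$ for these $k$ and small $\eps$. Mollification multiplies $\hat u_0$ by a factor of modulus at most $1$, and $u(1)$ is supported in $\Omega_1$. By Plancherel's theorem,
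\[
  \E^2\ge\frac1C\int_{\eps^{-1/2}}^{2\eps^{-1/2}}\frac{\sin^2k}{k^2}\dd k\ge\frac{\eps^{1/2}}C .
\]

\subsection{A rarefaction meeting a shock: proof of (b)}
Take $S=0$, with $u_0=1$ on $(0,1)$ and $u_0=-1$ elsewhere. Up to translation this is the Burgers benchmark of \cite{LTYZ}, continued past the time at which the fan reaches the shock. Here $U^0(0,x)=\min\{|x|,2-x\}$. By \eqref{eq:hl}, $U^0(4,x)=\min\{x^2/8,-x\}$ on $\Omega_4$.

Put $s=t+8\eps$, $z=x/\sqrt{\eps s}$, $\varphi(z)=\frac12(\sqrt{1+z^2}-1)$, and
\[
  \Psi_1=\eps\varphi(z)+\frac\eps{32}\ln\frac s{8\eps},\qquad\Psi_2=2-x-\frac t2 .
\]
Both are admissible and $\cP[\Psi_2]=0$. Using $(\varphi')^2\le\frac12z\varphi'$, $z^2\varphi''\le z\varphi'$, and $\eps/s\le\frac18$, we find
\begin{align*}
  \frac s\eps\cP[\Psi_1]
  &=\frac1{32}-\frac{z\varphi'}2+\frac{(\varphi')^2}2-a^2\varphi''
   +\frac\eps s\Bigl(\frac{3z\varphi'}4+\frac{z^2\varphi''}4-\frac1{32}\Bigr)\\
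  &\le\frac1{32}-\frac{z\varphi'}8-a^2\varphi''\le0 .
\end{align*}
The last step holds because $z\varphi'\ge1/4$ for $|z|\ge1$ and $\varphi''\ge1/6$ for $|z|\le1$. At $t=0$ we have $\Psi_1\le|x|$ and $\partial_t\Psi_1\le1$. Lemma~\ref{lem:comparison} gives
\[
  \min\{\Psi_1,\Psi_2\}-C\eps\le U\le\Psi_2+C\eps .
\]
Let $h=\frac\eps{32}\ln\frac1{2\eps}$. Then $\Psi_1(4,\cdot)\ge h$ and $\Psi_2(4,x)=-x$. Hence $U(4,-h)\ge h-C\eps$ and $U(4,0)\le C\eps$. For small $\eps$,
\[
  \int_{-h}^0(u^0-u)(4,x)\dd x\ge h-\frac{h^2}8-2C\eps\ge\frac h2 .
\]
The Cauchy--Schwarz inequality gives $\E^2\ge h/4$.

\subsection{A single shock: proofs of (c) and (d)}
Take $u_0=0$ for $x<1$ and $u_0=-1$ for $x>1$. Then $U^0=\min\{0,1-x-t/2\}$.

For (c) we choose a residual that sustains a non-entropic jump from $-\alpha$ to $\alpha$ at $x=0$, in the spirit of \cite{BBMN}:
\[
  S(x)=\alpha^2\sech^2\frac{\alpha x}{2a^2\eps},\qquad\text{so that}\quad\mu\le C\alpha^3 .
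\]
The admissible function
\[
  \Psi=2a^2\eps\ln\cosh\frac{\alpha x}{2a^2\eps}-\frac{\alpha^2t}2
\]
satisfies $\cP[\Psi]=0$ and $\Psi(0,\cdot)\ge0$. For the lower bound take
\[
  \Psi_1=-\alpha^2t,\qquad\Psi_2=1-x-\frac t2-4\int_x^\infty S(y)\dd y .
\]
These are admissible and $\cP[\Psi_1]=S-\alpha^2\le0$. Since $\eps a^2|S'|\le\alpha S$,
\[
  \cP[\Psi_2]=-4\eps a^2S'-3S+8S^2\le(4\alpha-3+8\alpha^2)S\le0 .
\]
Also $\int_\R S\le C\eps$. Lemma~\ref{lem:comparison} gives
\[
  U(t,0)\le-\frac{\alpha^2t}2+C\eps,\qquad U(t,x)\ge\min\Bigl\{-\alpha^2t,\,1-x-\frac t2\Bigr\}-C\eps .
\]
If $\alpha^2/\eps$ exceeds a sufficiently large constant, it follows that
\[
  \int_0^{2\alpha^2}(u-u^0)(2,x)\dd x\ge\frac{\alpha^2}2,\qquad
  \int_0^1(u-u^0)(t,x)\dd x\ge\frac{\alpha^2}4\quad(1\le t\le2).
\]
The first inequality gives $\E^2\ge\alpha^2/8$, and the second gives the $L^1$ bound.

For (d), let $u_0^\gamma$ be obtained from $u_0$ by raising the left state to $\gamma$. Solve \eqref{eq:forced} with $S=0$ and a fine mollification of $u_0^\gamma$. Relative to $u_0$, this solution has $\E_0\le C\gamma$ and $\mu=0$. At $t=2$ the entropy solutions with data $u_0$ and $u_0^\gamma$ differ by at least $1$ on $(0,\gamma)$. Theorem~\ref{thm:main}(ii), applied with the datum $u_0^\gamma$, gives
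\[
  \E\ge\gamma^{1/2}-C(\eps|\ln\eps|)^{1/2}\ge\tfrac12\gamma^{1/2}
\]
when $\gamma/(\eps|\ln\eps|)$ exceeds a sufficiently large constant. This completes the proof of Theorem~\ref{thm:sharp}.

%======================================================================
\section{Conclusion}\label{sec:conclusion}
For scalar conservation laws with $BV$ data, the Jin--Xin loss controls the distance to the entropy solution after shocks have formed, without an entropy penalty. The sharp relaxation error in $L^\infty_tL^2_x$ is $(\eps|\ln\eps|)^{1/2}$ for uniformly convex fluxes and $\eps^{1/4}$ in general. The loss contributes $(\Ls/\eps)^{1/3}$, so $o(\eps)$ is the exact tolerance needed to certify convergence.

The results concern the exactly integrated loss at stages with $\eps>0$. They do not address quadrature error, the final stage $\eps=0$ of \cite{LTYZ}, or systems. The lower bounds are worst-case statements about networks with a given loss, and they do not describe which networks an optimizer finds. Optimality of the logarithm and of the exponent $1/3$ is asserted for the norm that is uniform in time.

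\appendix
\section{Comparison principles}\label{app:comparison}
We prove Lemma~\ref{lem:comparison}. The tool is the maximum principle for weakly coupled systems, as used in \cite{Natalini,TadmorTang}. Suppose that $Z_\pm\in C^1(\Omega)$ satisfy
\[
  (\partial_t\pm a\partial_x)Z_\pm\le r_\pm Z_\mp-r'_\pm Z_\pm
\]
with bounded coefficients $r_\pm,r_\pm'\ge0$, and that $Z_\pm\le0$ at $t=0$. Then $Z_\pm\le0$ in $\Omega$. This follows by integrating along characteristics and applying Gr\"onwall's inequality to $\max_\pm\max_{\Omega_t}(Z_\pm)_+$.

\emph{The bound on $u$.} The pair $(w(x),2)$ is a stationary solution of the equations in \eqref{eq:forced} if $\eps a^2w'=w^2/2-2+S$. The right side is nonnegative for $|w|=2$ and negative for $|w|=3/2$. Solving leftward across $\Omega_0$ gives a solution $w^+$ with values in $[3/2,2]$. Solving rightward gives a solution $w^-$ with values in $[-2,-3/2]$. Since
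\[
  |\tilde u_0\pm f(\tilde u_0)/5|\le\tfrac{11}{10}=\tfrac32-\tfrac25,
\]
the variables $p_\pm$ of $(u,v)$ lie initially between those of $(w^-,2)$ and $(w^+,2)$. By \eqref{eq:diag} and the computation in \eqref{eq:D}, their differences satisfy a system of the above form. The ordering persists, and so $w^-\le u\le w^+$.

\emph{Comparison for $\cP$.} Let $\cP[W_1]\le\cP[W_2]$ and $W=W_1-W_2$. Then $\eps(W_{tt}-a^2W_{xx})+W_t+cW_x\le0$ with $|c|\le b$. The functions $W_\pm=W+\eps(W_t\mp aW_x)$ satisfy
\[
  (\partial_t\pm a\partial_x)W_\pm\le\frac{a\mp c}{2a\eps}(W_\mp-W_\pm).
\]
Suppose that $W\le\eps$, $W_t\le2$, and $|W_x|\le2$ at $t=0$. Then $W_\pm\le(3+2a)\eps$ initially, hence in $\Omega$. Averaging gives $W+\eps W_t\le(3+2a)\eps$, and integration in $t$ gives $W\le(3+2a)\eps$. The choice $W=U-\Psi$ proves (i).

For (ii), let $\lambda=2a^2\eps$ and
\[
  \Psi=-\lambda\ln\bigl(e^{-\Psi_1/\lambda}+e^{-\Psi_2/\lambda}\bigr),\qquad
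  \pi_i=e^{(\Psi-\Psi_i)/\lambda},\qquad Z=\Psi_1-\Psi_2 .
\]
Then $\pi_1+\pi_2=1$, $\nabla\Psi=\sum_i\pi_i\nabla\Psi_i$, and $0\le\min\{\Psi_1,\Psi_2\}-\Psi\le\lambda\ln2$. For the quadratic flux,
\[
  \cP[\Psi]=\sum_i\pi_i\cP[\Psi_i]-\pi_1\pi_2\Bigl(\frac{Z_x^2}2+\frac\eps\lambda\bigl(Z_t^2-a^2Z_x^2\bigr)\Bigr)\le0 .
\]
The comparison with $W=\Psi-U$ proves (ii).

\end{document}
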